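\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\Orb}{\mathcal O}

\title{Universal Approximation without Controllability\\ in Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal approximation by continuous-time residual networks is usually derived from the ability to steer finitely many inputs to their targets. Cheng, Li, Lin and Shen showed that this ability is not necessary, using a universal approximator that fixes one point. We determine how large this gap can be. In every dimension $d\ge2$ we construct a smooth control system whose flow maps are dense in $L^p$, although every input is confined to a curve. For $d\ge3$ it is enough to control the speed along one real-analytic vector field. We characterise the networks of this type that are universal: almost every curve must be dense, and no flux may be conserved along the curves. For $d\ge3$ we also construct a system that interpolates every finite data set to arbitrary accuracy, although every input is confined to a surface. Both restrictions to $d\ge3$ are necessary. In the plane, analytic universal approximators interpolate almost every data set exactly, and approximate and exact universal interpolation coincide for smooth symmetric systems.
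\end{abstract}

\noindent\textbf{Key words.} deep neural networks, controllability, universal approximation, universal interpolation, foliations

\smallskip
\noindent\textbf{MSC codes.} 93B05, 41A30, 68T07, 37A40, 57R30

\section{Introduction}

A deep residual network builds a complicated map by composing many simple ones. When the layer index is idealised as time \cite{E,Chen}, the network becomes the control system
\begin{equation}\label{eq:resnet}
\dot x(t)=W(t)\,\sigma(A(t)x(t)+b(t)),\qquad x(t)\in\R^d,
\end{equation}
and its expressive power is described by the flow maps that the controls can produce.

Two measures of this power are in common use. The \emph{universal approximation property} (UAP) asks that the flow maps be dense in $L^p$ on compact sets. The \emph{universal interpolation property} (UIP) asks that any finite set of inputs can be steered to prescribed targets, either approximately or exactly. Exact interpolation is a controllability problem, to which Lie-algebraic methods apply \cite{AgSa,Cuchiero}. The standard proofs of UAP pass through it: one contracts most of the domain to finitely many points and then steers these points \cite{LLS,RZ,TG}.

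Cheng, Li, Lin and Shen \cite[Theorem 2.9]{CLLS} proved that, for general control systems, neither of UAP and exact UIP implies the other. Their system with UAP but without exact UIP is polynomial and planar. It fixes the origin and interpolates every data set that avoids the origin, and they explain the example by the insensitivity of the $L^p$ norm to null sets. A common fixed point is also the mechanism in the recent work of \'Alvarez-L\'opez, Cheng, Zhang and Li \cite{ACZL} on the approximation of measures. That work further shows that approximate interpolation can be made exact for reversible systems satisfying a rank condition. These results leave open two possibilities: that UAP always forces the exact interpolation of almost all data, and that the rank condition is superfluous. If so, exact controllability would be an essentially necessary part of universality.

In this paper we show that it is not. We study networks whose velocity is multiplied by a fixed matrix field of rank at most one, so that each input can only slide along a curve that does not depend on the controls. Our first result (Theorem~\ref{thm:char}) characterises UAP for these systems. The second (Theorem~\ref{thm:curves}) shows that UAP does occur among them in every dimension $d\ge2$, with real-analytic fields when $d\ge3$. Such a system approximates every continuous map, yet for every single input almost every target is out of exact reach. The third (Theorem~\ref{thm:surfaces}) shows that for $d\ge3$ this failure is also compatible with the approximate interpolation of all data sets.

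We then prove lower bounds showing where these examples stop. For smooth symmetric systems with UAP, the set reachable from almost every $N$ inputs has dimension at least $N$ (Proposition~\ref{prop:dim}), and our examples attain this value. In the plane, both possibilities above are true under natural hypotheses (Theorem~\ref{thm:plane}). Thus the behaviour found in \cite{CLLS} is the worst possible for analytic planar systems, while the failure can be total if either analyticity or planarity is dropped.

\section{Formulation and Results}

We first fix the class of systems and the notions of universality, following \cite{CLLS}, and then state the results. Throughout, $d\ge2$, smooth means $C^\infty$, and analytic means real-analytic. We write $|K|$ for the Lebesgue measure of $K$ and $B_R$ for the closed ball of radius $R$ about the origin.

\subsection{Control system and flow map}

A \emph{control family} $\F$ is a set of globally Lipschitz vector fields on $\R^d$. It is \emph{symmetric} if $\F=-\F$, and it is smooth or analytic if all its members are. With $\varphi^f_t$ denoting the flow of $f$, the attainable set is
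\[
\A_\F=\{\varphi^{f_k}_{t_k}\circ\cdots\circ\varphi^{f_1}_{t_1}\mid k\ge1,\ f_i\in\F,\ t_i\ge0\}.
\]
Let $\Omega_N\subset\R^{Nd}$ be the set of $N$-tuples of distinct points. Flow maps act on tuples componentwise, and $\Orb(X)=\{\varphi(X)\mid\varphi\in\A_\F\}$ is the set reachable from $X\in\Omega_N$.

All our examples are obtained from \eqref{eq:resnet} by inserting a fixed matrix factor.

\begin{definition}[Gated ResNet]
A \emph{gate} is a smooth map $G:\R^d\to\R^{d\times d}$ that is bounded together with its first derivatives. The corresponding \emph{gated ResNet} is
\begin{equation}\label{eq:gated}
\dot x=G(x)\,W\sigma(Ax+b),\qquad \sigma=\tanh,
\end{equation}
with controls $W,A\in\R^{d\times d}$ and $b\in\R^d$. The gate is \emph{adapted} to a smooth foliation of an open set $U\subset\R^d$ if $G=0$ outside $U$ and, for $x\in U$, the range of $G(x)$ is the tangent space of the leaf through $x$.
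\end{definition}

The control family $\F_G$ of \eqref{eq:gated} is smooth and symmetric, and it is analytic if $G$ is. For an adapted gate, the flow maps preserve each leaf and fix each point outside $U$.

Every foliation has an adapted gate. Indeed, take $G=\sum_jc_j\chi_j\Pi$, where $\Pi$ is the orthogonal projection onto the tangent spaces, $(\chi_j)$ is a partition of unity with compact supports in $U$, and $c_j>0$ decreases fast enough. Conversely, a gate of rank at most one is adapted to a foliation of $\{G\ne0\}$ by curves.

\subsection{Interpolation and approximation properties}

\begin{definition}[UIP]
A control family has
\begin{enumerate}
\item the \emph{approximate UIP} if $\Orb(X)$ is dense in $\Omega_N$ for all $N$ and all $X\in\Omega_N$;
\item the \emph{exact UIP} if $Y\in\Orb(X)$ for all $N$ and all $(X,Y)\in\Omega_N^2$;
\item the \emph{almost exact UIP} if $Y\in\Orb(X)$ for all $N$ and almost all $(X,Y)\in\Omega_N^2$.
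\end{enumerate}
\end{definition}

The first two notions are those of \cite{CLLS}. The third is the property that survives in their example.

\begin{definition}[UAP]
Let $1\le p<\infty$. A control family has the \emph{UAP in $L^p$} if, for every compact $K\subset\R^d$, every continuous $F:\R^d\to\R^d$ lies in the closure of $\A_\F$ in $L^p(K)$.
\end{definition}

Whenever we prove UAP, we prove it for all $p<\infty$. Whenever we assume it, we use only $p=1$. We therefore omit the exponent.

\subsection{Main results}

\subsubsection{Characterisation of UAP for gates of rank one}

Consider a foliation of $U$ by curves. A \emph{transversal} is a smoothly embedded open $(d-1)$-dimensional disc $\Sigma\subset U$ that is transverse to the leaves.

\begin{definition}[Conserved flux]
A \emph{conserved flux} on a transversal $\Sigma$ is a finite, non-zero, absolutely continuous measure $\nu$ on $\Sigma$ with the following property. If $E\subset\Sigma$ is Borel and $h:E\to\Sigma$ is a Borel injection that keeps each point on its leaf, then $\nu(h(E))=\nu(E)$.
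\end{definition}

This is an absolutely continuous holonomy-invariant measure in the sense of foliation theory \cite{Plante}, required to be finite on one transversal only.

\begin{theorem}\label{thm:char}
Let $G$ be a gate of rank at most one. The gated ResNet \eqref{eq:gated} has the UAP if and only if
\begin{enumerate}
\item[(i)] almost every point of $\R^d$ lies on a leaf that is dense in $\R^d$, and
\item[(ii)] no transversal carries a conserved flux.
\end{enumerate}
\end{theorem}

In \cite{CLLS}, conserved quantities are used to obstruct approximation. Theorem~\ref{thm:char} says that, in this class, they are the only obstruction once the leaves are dense. Condition (ii) is a real restriction. If the leaves are the trajectories of a divergence-free field, then the flux of that field through a small transversal is conserved. Hence UAP fails however chaotic the field is, even though the controlled flows need not preserve volume.

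The reason is that the flow maps preserve the order of the points on each leaf. To follow an oscillating target, a short piece of leaf must be stretched over many returns to a transversal, and a conserved flux leaves no room to do this for most pieces at once. In the absence of such a flux, most of the Lebesgue measure sits on a very small proportion of the returns, and the remaining returns provide the room. This dichotomy is a form of the classical one between finite invariant measures and weakly wandering sets \cite{HK}.

\subsubsection{The size of the gap between UAP and UIP}

\begin{theorem}\label{thm:curves}
In every dimension $d\ge2$ there is a gated ResNet with the UAP in which every input is confined to a curve. More precisely:
\begin{enumerate}
\item for $d=2$, there is a gate of rank at most one for which \eqref{eq:gated} has the UAP;
\item for $d\ge3$, there is a bounded, globally Lipschitz, nowhere vanishing, analytic vector field $f$ such that the system
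\begin{equation}\label{eq:speed}
\dot x=w\tanh(a\cdot x+b)\,f(x),\qquad w,b\in\R,\ a\in\R^d,
\end{equation}
has the UAP.
\end{enumerate}
In particular, $\Orb(x)$ is a null set for every $x$, so the almost exact UIP fails already for one data point.
\end{theorem}

System \eqref{eq:speed} is part of the gated ResNet with $G=fe_1^\top$. Its controls change only the speed and the direction in which the trajectories of $f$ are traversed. The set reachable from $N$ inputs therefore has dimension at most $N$, instead of $Nd$. This cannot be lowered.

\begin{proposition}\label{prop:dim}
If a smooth symmetric control family has the UAP, then for every $N$ and almost every $X\in\Omega_N$, the set $\Orb(X)$ is an immersed manifold of dimension at least $N$.
\end{proposition}

Any system with UAP approximately interpolates almost all data (Lemma~\ref{lem:uap}), but there may be exceptional inputs. The next result removes the exceptions.

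\begin{theorem}\label{thm:surfaces}
For every $d\ge3$ there is a gate, adapted to a foliation of $\R^d$ by surfaces, for which \eqref{eq:gated} has both the UAP and the approximate UIP. In particular, these two properties together do not imply the almost exact UIP, even for one data point.
\end{theorem}

Thus reversibility alone does not turn approximate interpolation into exact interpolation, and a further hypothesis such as the rank condition of \cite[Section 5.1]{ACZL} is needed. The foliation we use is of the type found by Hector \cite{Hector}, who foliated $\R^3$ by dense surfaces. For a single point, the link between dense leaves and the gap between approximate and exact controllability is known; see \cite{CS}.

If one asks only for UAP, the same proof gives an example in closed form.

\begin{example}\label{ex:ramps}
On $\R^3$ put $z=x_1+ix_2$, $\theta=\arg z+\sqrt2\,\arg(z-1)$, and
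\[
G(x)=\frac{|z|^2|z-1|^2}{(1+|z|^2)^2}
\begin{pmatrix}1&0&0\\0&1&0\\ \partial_1\theta&\partial_2\theta&0\end{pmatrix}.
\]
The entries of $G$ are rational functions without real poles. Off the lines $z=0$ and $z=1$, the leaves are the multivalued graphs $x_3=\theta+c$. They are dense because $\mathbb Z+\sqrt2\,\mathbb Z$ is dense in $\R$. By Proposition~\ref{prop:surf} below, \eqref{eq:gated} has the UAP.
\end{example}

\subsubsection{Rigidity in the plane}

Our last result shows that neither Theorem~\ref{thm:curves}(2) nor Theorem~\ref{thm:surfaces} has a planar counterpart, whatever the architecture.

\begin{theorem}\label{thm:plane}
Let $\F$ be a control family on $\R^2$.
\begin{enumerate}
\item If $\F$ is analytic and has the UAP, then it has the almost exact UIP.
\item If $\F$ is smooth and symmetric and has the approximate UIP, then it has the exact UIP.
\end{enumerate}
\end{theorem}

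In the first statement, analyticity cannot be weakened to smoothness, by Theorem~\ref{thm:curves}(1). The word ``almost'' cannot be removed either: the analytic gate $|x|^2(1+|x|^2)^{-1}I$ fixes the origin, as in \cite{CLLS}, and has the UAP by Proposition~\ref{prop:surf}.

For symmetric families, the results can be summarised as follows.
\begin{center}
\begin{tabular}{l|cc}
Implication & $d=2$ & $d\ge3$\\ \hline
UAP $\Rightarrow$ almost exact UIP, analytic families & true & false\\
UAP $\Rightarrow$ almost exact UIP, smooth families & false & false\\
approximate UIP $\Rightarrow$ exact UIP, smooth families & true & false
\end{tabular}
\end{center}
Two questions are not settled here. We do not know whether the surfaces in Theorem~\ref{thm:surfaces} can be replaced by curves; this would require a flow on $\R^d$ all of whose trajectories are dense. We also do not know whether Theorem~\ref{thm:plane}(2) extends to families that are only Lipschitz.

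\section{Proof of Main Results}

After some preliminaries we prove the characterisation, then give the constructions, and finally prove the lower bounds.

\subsection{Preliminaries}

The first lemma contains everything that we shall deduce directly from UAP.

\begin{lemma}\label{lem:uap}
Suppose that $\F$ has the UAP.
\begin{enumerate}
\item For every continuous $F$ there are $\varphi_n\in\A_\F$ with $\varphi_n\to F$ almost everywhere.
\item For every $N$, the set $\Orb(X)$ is dense for almost every $X\in\Omega_N$.
\item Let $P\subset\R^{d-1}$ be an open ball, $\Gamma:\bar P\times[-1,1]\to\R^d$ a smooth embedding, and $O_1,\dots,O_k$ non-empty open sets. There are $\varphi_n\in\A_\F$ such that, for almost every $u\in P$ and all $n\ge n(u)$, the curve $t\mapsto\varphi_n(\Gamma(u,t))$, $|t|<1$, visits $O_1,\dots,O_k$ in this order.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), take $\|\varphi_n-F\|_{L^1(B_n)}<2^{-n}$. Now apply (1) to all polynomial maps $F$ with rational coefficients. If the points of $X$ avoid the countably many exceptional null sets, then the closure of $\Orb(X)$ contains all the tuples $F(X)$, and these are dense. This proves (2). For (3), take disjoint closed intervals $J_1<\dots<J_k$ in $(-1,1)$ and a continuous $F$ that is constant on each $\Gamma(\bar P\times J_i)$, with value in $O_i$. Then apply (1) and Fubini's theorem.
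\end{proof}

Given a foliation of $U$, let $\D$ be the group of time-one maps of smooth time-dependent vector fields that are tangent to the leaves and supported in a compact subset of $U$. Call a Borel map $S:\R^d\to\R^d$ \emph{admissible} if it is the almost everywhere limit of maps in $\D$ that all equal the identity outside one bounded set. This notion is invariant under diffeomorphisms of $\R^d$.

\begin{lemma}\label{lem:gate}
Let $G$ be an adapted gate. Every map in $\D$ is a locally uniform limit of maps in $\A_{\F_G}$, and only matrices $W$ with one non-zero entry are needed. Every admissible map lies in the closure of $\D$, and hence of $\A_{\F_G}$, in $L^p(K)$ for all compact $K$ and all $p<\infty$.
\end{lemma}

\begin{proof}
This is the usual relaxation argument; cf.\ \cite{LLS}. Since $G$ has constant rank on $U$, a field $v_t$ as above can be written as $Gu_t$ with $u_t$ smooth and compactly supported. By \cite{Leshno}, the functions $\tanh(a\cdot x+b)$ span a dense subspace of $C(B_R)$. So on any ball we can approximate $v_t$ uniformly by a field that is piecewise constant in time and, at each time, a finite sum of members of $\F_G$ of the stated form. Gr\"onwall's inequality, with the Lipschitz constant of $v_t$, shows that the flows converge. By the Lie--Trotter formula, the flow of a finite sum is a locally uniform limit of compositions of the flows of its terms. The last assertion follows by dominated convergence.
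\end{proof}

For foliations by curves, our admissible maps come from monotone rearrangements along the leaves.

\begin{lemma}[Sliding]\label{lem:slide}
Let $\Delta\subset\R^{d-1}\times\R$ be open, and let $\Gamma:\Delta\to U$ be a smooth embedding with $\partial_t\Gamma$ tangent to the leaves. Let $s:\R^{d-1}\times\R\to\R$ be Borel and non-decreasing in $t$, with $s(u,t)=t$ outside a compact set $C\subset\Delta$. Then the map $S$ defined by
\[
S(\Gamma(u,t))=\Gamma(u,s(u,t)),\qquad S=\mathrm{id}\ \text{ outside }\Gamma(C),
\]
is admissible.
\end{lemma}

\begin{proof}
By monotonicity, $s(u,\cdot)$ maps each component of the fibre of $C$ over $u$ into itself. Hence $S$ is well defined and $s-t$ is bounded. Let $\zeta_\eta\ge0$ be a standard mollifier and put
\[
s_\eta=t+(1-\eta)\,\zeta_\eta*(s-t).
\]
Then $\partial_ts_\eta\ge\eta$, and $s_\eta\to s$ almost everywhere as $\eta\to0$. For small $\eta$, the maps $(u,t)\mapsto(u,t+\tau(s_\eta-t))$, $0\le\tau\le1$, are diffeomorphisms that equal the identity outside a fixed compact subset of $\Delta$. The velocity field of this isotopy is parallel to the $t$-axis, so $\Gamma$ carries its end map to an element of $\D$. These elements converge to $S$ almost everywhere.
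\end{proof}

We shall also use the following elementary fact, in which cubes are closed and parallel to the axes.
\begin{quote}
(C) If $n\ge2$, any list of $k$ disjoint cubes in $\R^n$ can be carried onto any other such list by the flow of a smooth, compactly supported, time-dependent field.
\end{quote}
To see this, shrink the cubes about their centres, translate them along a path of $k$-tuples of distinct centres, and expand them again.

\subsection{Proof of Theorem~\ref{thm:char}}

\subsubsection{Necessity}

Assume UAP. Condition (i) follows from Lemma~\ref{lem:uap}(2) with $N=1$.

Suppose that $\Sigma$ carries a conserved flux $\nu$. Restricting to a neighbourhood of a point in the support of $\nu$, we may assume that $\Sigma=\Gamma(P\times\{0\})$, where $\Gamma:\bar P\times[-1,1]\to U$ is an embedding with $\partial_t\Gamma$ tangent to the leaves. Let $Z=\Gamma(P\times(-1,1))$. For $x=\Gamma(u,0)$, let $\ell_x=\Gamma(\{u\}\times(-1,1))$ be the plaque through $x$.

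Apply Lemma~\ref{lem:uap}(3) with $O_2=O_4=Z$ and $O_1=O_3=O_5=\R^d\setminus\bar Z$. An arc of a leaf that meets $Z$ and has both ends outside $Z$ contains a whole plaque. Hence $N_n(x)=\#(\Sigma\cap\varphi_n(\ell_x))$ satisfies $\liminf_nN_n\ge2$ almost everywhere on $\Sigma$.

On the other hand, define $\pi_n:\Sigma\cap\varphi_n(Z)\to\Sigma$ by $\pi_n(y)=x$ if $y\in\varphi_n(\ell_x)$. This is a local diffeomorphism that keeps each point on its leaf, and $N_n(x)=\#\pi_n^{-1}(x)$. Splitting its domain into countably many Borel sets on which it is injective, we obtain
\[
\int_\Sigma N_n\,d\nu=\nu(\Sigma\cap\varphi_n(Z))\le\nu(\Sigma).
\]
Since $\nu$ is absolutely continuous, Fatou's lemma gives $2\nu(\Sigma)\le\nu(\Sigma)$, a contradiction. \qed

\subsubsection{Sufficiency}

Assume (i) and (ii), and fix $K$, $F$ and $0<\varepsilon<1$. After changing $F$ outside $K$, we may assume that it is uniformly continuous and takes values in a closed ball $B\supset K$. The proof has three steps:
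\begin{enumerate}
\item We choose a transversal such that, each time a leaf crosses it, the leaf passes close to every point of $B$.
\item Using (ii), we group the crossings into blocks so that most of $K$ is attached to a small proportion of the crossings in each block.
\item We spread that part of $K$ over all the crossings of its block by sliding.
\end{enumerate}
Choices from a countable set are always made by taking the first suitable element of a fixed enumeration, so that all sets and maps below are Borel.

\medskip\noindent\emph{Step 1: crossings and cells.}
A dense leaf is an injectively immersed line. It contains a compact arc, of length $2L$ say, whose distance from every point of $B$ is less than $\varepsilon$. Let $\Sigma$ be a small transversal through the midpoint of this arc, identified with a ball in $\R^{d-1}$. For $x\in\Sigma$, let $t\mapsto\gamma(x,t)$ be the unit-speed parametrisation of the leaf that starts at $x$ towards a chosen side of $\Sigma$. Then $\gamma$ is a local diffeomorphism on an open subset of $\Sigma\times\R$. If $\Sigma$ is small enough, $\gamma$ is injective on $\Sigma\times(-L,L)$, and
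\begin{equation}\label{eq:plaque}
\text{every plaque }\gamma(x,(-L,L))\text{ is at distance less than $\varepsilon$ from every point of }B.
\end{equation}

By a \emph{holonomy} we mean a diffeomorphism $h(x)=\gamma(x,\tau(x))$ between open subsets of $\Sigma$, with $\tau$ smooth and bounded. The set $\gamma^{-1}(\Sigma)$ is a hypersurface transverse to the $t$-direction. Hence the graphs of countably many holonomies cover all pairs of points of $\Sigma$ that lie on a common leaf. It follows that the leaves through a null subset of $\Sigma$ meet $\Sigma$ in a null set. Their union is also null in $\R^d$, since $\gamma$ is smooth.

Call a point of $\Sigma$ a \emph{crossing} if its leaf is dense. The crossings form a $G_\delta$ set. On each dense leaf there are infinitely many of them, at mutual distance at least $2L$ along the leaf, so they form a one-sided or two-sided infinite sequence. We measure distances in this sequence in \emph{steps}.

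The \emph{cell} of a crossing $x$ consists of the points of its leaf that are strictly nearer to $x$, along the leaf, than to any other crossing. It is an open arc containing the plaque of $x$. The cells omit only countably many points of each dense leaf, so by (i) they cover almost all of $\R^d$. For Borel $E\subset\Sigma$, let $\mu(E)$ be the measure of the part of $K$ covered by the cells of the crossings in $E$. Then $\mu$ is absolutely continuous and has mass $|K|$.

The \emph{core} of $x$ is the part of its cell within distance $R$ of $x$ along the leaf. Fix $R$ so large that the cores cover $K$ up to measure $\varepsilon$. Then fix an integer $M$ such that $F$ oscillates by less than $\varepsilon$ on every arc of length at most $2R/M$.

\medskip\noindent\emph{Step 2: blocks.}
For each $n\ge1$ we use the standard marker construction \cite{KST}. Fix a countable base $(V_i)$ of $\Sigma$. Give a crossing $x$ the least colour $i$ such that $V_i$ contains $x$ but no other crossing within $2n$ steps of $x$. Going through the colours in order, declare a crossing to be a \emph{marker} if no marker of an earlier colour lies within $2n$ steps of it. Markers on one leaf are then more than $2n$ steps apart, and every crossing is within $2n$ steps of a marker.

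Assign each crossing to the marker that is the fewest steps away, breaking ties by the lexicographic order of $\Sigma$. This partitions the crossings into \emph{blocks}. Each block is a finite run of more than $n$ consecutive crossings. Write $[x]_n$ for the block of $x$, and define
\[
\nu_n(E)=\int\frac{\#(E\cap[x]_n)}{\#[x]_n}\,d\mu(x).
\]
This measure has mass $|K|$ and is absolutely continuous by Step 1. Let $\rho_n$ be its density.

A holonomy $h$ moves crossings by at most some number $l$ of steps. So for $E$ in the domain of $h$, the numbers of points of $E$ and of $h(E)$ in any block differ by at most $2l$. Therefore $|\nu_n(h(E))-\nu_n(E)|\le2l|K|/n$, and
\begin{equation}\label{eq:almostinv}
\int_{\operatorname{dom}h}\bigl|(\rho_n\circ h)\,|\det Dh|-\rho_n\bigr|\le\frac{4l|K|}{n}.
\end{equation}
Koml\'os' theorem \cite{Komlos} states that a bounded sequence in $L^1$ of a finite measure space has a subsequence whose Ces\`aro means converge almost everywhere to an integrable function. Let $\rho\ge0$ be such a limit for $(\rho_n)$. By \eqref{eq:almostinv} and Fatou's lemma, the measure with density $\rho$ is invariant under every holonomy. A Borel injection that keeps points on their leaves is pieced together from countably many holonomies, so it preserves this measure too. By (ii), $\rho=0$.

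By Egorov's theorem there is a Borel set $E\subset\Sigma$ with $\mu(\Sigma\setminus E)<\varepsilon$ on which the Ces\`aro means tend to zero uniformly. Hence we can fix $n$ with $\nu_n(E)<\varepsilon/M$. Call a block \emph{good} if the proportion of its crossings that lie in $E$ is at most $1/M$. By Markov's inequality, the other blocks have total $\mu$-measure less than $\varepsilon$. Thus the cores of those crossings that lie both in $E$ and in a good block cover $K$ up to measure $3\varepsilon$.

\medskip\noindent\emph{Step 3: sliding.}
Consider a good block that meets $E$, and let $z$ be its marker. Let $J_z$ be the open interval for which $\gamma(z,J_z)$ is the smallest arc containing the cells of the block. These arcs are disjoint for different blocks.

For each crossing of the block that lies in $E$, cut its core into $M$ pieces of equal length. List all these pieces as $\alpha_1,\dots,\alpha_k$ in the order of $J_z$. Since the block is good, it has at least $k$ crossings. By \eqref{eq:plaque}, there is a rational $t_i\in J_z$ such that $\gamma(z,t_i)$ lies on the plaque of the $i$-th crossing of the block and is within $\varepsilon$ of the value of $F$ at the midpoint of $\alpha_i$. Then $t_1<\dots<t_k$.

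For $t\in J_z$, put $s(z,t)=t_i$, where $\alpha_i$ is the last piece that begins at or before $t$, and $i=1$ if there is none. This function is non-decreasing in $t$, and
\begin{equation}\label{eq:close}
|\gamma(z,s(z,t))-F(\gamma(z,t))|\le2\varepsilon\quad\text{whenever $\gamma(z,t)$ is interior to a piece.}
\end{equation}

To apply Lemma~\ref{lem:slide}, we trim the set $\{(z,t)\mid t\in J_z\}$, on which $\gamma$ is injective, to a compact set. Write each $J_z$ as an increasing union of compact intervals with rational endpoints that contain $t_1,\dots,t_k$, and replace $J_z$ by the $j$-th of them, for a large $j$. Keep only the markers for which this interval belongs to a long finite list. For each interval in the list, replace the corresponding set of markers by a compact subset, using inner regularity. We can do this so that the image under $\gamma$ loses less than $\varepsilon$ of the measure of $K$.

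Let $C$ be the resulting compact set, and redefine $s(z,t)=t$ outside $C$. Then $s$ is non-decreasing in $t$ on all of $\R$. The local diffeomorphism $\gamma$ is injective on $C$, and hence on a neighbourhood of $C$. Lemma~\ref{lem:slide} gives an admissible map $S$. It either fixes a point or sends it within $\varepsilon$ of $B$. By \eqref{eq:close},
\[
\|S-F\|_{L^p(K)}^p\le(2\varepsilon)^p|K|+4\varepsilon\,(1+\operatorname{diam}B)^p.
\]
Since $B$ does not depend on $\varepsilon$, Lemma~\ref{lem:gate} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:curves}}

\subsubsection{A smooth example in the plane}

The foliation below has the folding pattern of the unstable foliation of the tight horseshoe \cite{dCH}. We make the folds asymmetric, so that its transverse dynamics is that of a non-singular odometer \cite{DS}. Conditions (i) and (ii) are invariant under diffeomorphisms, so we may work in the strip $(0,1)\times\R$, with coordinates $(x,y)$.

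Let $T$ be the skew tent map, given by $T(x)=3x$ on $[0,\frac13]$ and $T(x)=\frac32(1-x)$ on $[\frac13,1]$. For $k\ge0$, the iterate $T^{k+1}$ maps $I_k=(3^{-k-1},3^{-k})$ affinely onto $(0,1)$. Let $\beta(r)=re^{-1/r}$ for $r>0$ and $\beta(r)=0$ for $r\le0$, and put
\[
\phi(x)=\beta\bigl(1/T(x)-1\bigr),\qquad 0<x<1.
\]
The function $\phi$ is smooth, because it is flat from both sides at $\frac13$. It has no other critical point, it tends to infinity at $0$ and $1$, and $\phi(x)=\phi(x')$ if and only if $T(x)=T(x')$. Define
\begin{align*}
H_+(x,y)&=\phi(x)+\beta(y-1)&&\text{on }(0,1)\times(-1,\infty),\\
H_-(x,y)&=\phi(T^{k+1}x)+\beta(-y-1)&&\text{on }I_k\times(-\infty,1),\quad k\ge0.
\end{align*}
Let $U$ be the union of the open sets $\{dH_+\ne0\}$ and $\{dH_-\ne0\}$. It has full measure. On the overlap of these sets, the level curves of both functions are vertical. Hence the level curves form a smooth foliation of $U$, and every leaf meets the axis $\{y=0\}$.

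Discard the countably many $x$ that are mapped to $\frac13$ by some $T^j$, $j\ge0$. Code each remaining $x$ by the digits $\omega_j=0$ if $T^jx<\frac13$ and $\omega_j=1$ otherwise. Under Lebesgue measure, these digits are independent and equal to $0$ with probability $\frac13$. The leaf through $(x,0)$ returns to the axis in both directions:
\begin{itemize}
\item followed upwards, it returns at the point obtained by flipping the first digit of $x$;
\item followed downwards, it returns at the point obtained by flipping the digit after the first $1$.
\end{itemize}
These two moves can change the first $n$ digits arbitrarily while leaving the others fixed. This is clear for $n=1$. If it holds for $n$, we can turn the first $n$ digits into $0\cdots01$, flip the next one, and then set the first $n$ digits as desired.

Consequently, the leaf through $(x,0)$ meets the axis in a dense set. The closure of a leaf in $U$ is a union of leaves, so this leaf is dense. Only countably many leaves were discarded, which proves (i).

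Suppose that some transversal carries a conserved flux. Sliding a neighbourhood of a point of its support along the leaves, we obtain a conserved flux $\nu$ on an interval of the axis. Some cylinder set $Q$ inside this interval has $\nu(Q)>0$. The $2^n$ subcylinders of $Q$ defined by the next $n$ digits are exchanged by changing those digits, which keeps points on their leaves. So they have equal $\nu$-measure. By the law of large numbers, the digit $0$ has frequency $\frac12$ at $\nu$-almost every point of $Q$. Such points form a Lebesgue null set, contradicting absolute continuity. This proves (ii), and Theorem~\ref{thm:char} applies to any adapted gate. \qed

\subsubsection{An analytic example in dimension at least three}

We construct $f$ by successive modifications, in the spirit of the method of Anosov and Katok \cite{AK}. Each modification takes place far away and makes one more target approximable.

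Call a smooth field $f$ \emph{straight} on a compact set $C$ if there is a diffeomorphism $h=(h_1,\dots,h_d)$ of $\R^d$ with $f\cdot\nabla h_d>0$ on $C$. This property is stable under uniformly small perturbations on $C$. Let $\D_f$ be the set of time-one maps of the fields $u_tf$, where $u_t$ is a smooth, compactly supported, time-dependent scalar function. If $f$ has no zeros, this is the group $\D$ of its foliation.

\begin{lemma}\label{lem:extend}
Let $d\ge3$ and let $f$ be straight on $C$. Given a continuous $F$, a compact $K$, $p<\infty$ and $\varepsilon>0$, there is a smooth field $\tilde f$ that equals $f$ on $C$, is straight on every compact set, and admits $\psi\in\D_{\tilde f}$ with $\|\psi-F\|_{L^p(K)}<\varepsilon$.
\end{lemma}

\begin{proof}
In the coordinates $(u,t)\in\R^{d-1}\times\R$ given by $h$, the field $f$ is, near $C$, a positive multiple of $(\xi(u,t),1)$ for some smooth compactly supported $\xi$. Replace $u$ by the value at time $0$ of the solution of $du/dt=\xi$ through $(u,t)$. In these new global coordinates, $f$ is a positive multiple of $e_d$ near $C$.

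We may assume that $F$ is bounded. After a dilation, $C$, $K$ and the range of $F$ lie in the interior of $B=[-1,1]^d$. The change of coordinates is now fixed, and it is bi-Lipschitz on $B$. It therefore suffices to find, for every $\delta>0$, a field $\tilde f$ with the first two properties and a map $S$, admissible for its foliation, such that $S(B)\subset B$ and $|S-F|<\delta$ on $B$ outside a set of measure $\delta$.

Divide $[-1,1)$ into half-open intervals $I_1<\dots<I_m$ of equal length. Take $m$ so large that the cells of the product grid on $B$ have diameter less than $\delta/2$ and $F$ oscillates by less than $\delta/2$ on each. Shrink the cubes of the grid on $[-1,1]^{d-1}$ slightly about their centres. This gives disjoint cubes $Q_j$ such that the sets $Q_j\times I_k$ cover $B$ up to measure $\delta$. In the gaps left by the $Q_j$, choose pairwise disjoint small cubes $V_{jk}$, and choose $t_{jk}\in(-1,1)$, such that
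\begin{equation}\label{eq:targets}
|y-F(x)|<\delta\qquad\text{for }x\in Q_j\times I_k,\quad y\in V_{jk}\times\{t_{jk}\}.
\end{equation}
This is possible because every cube of the grid contains a gap.

Choose disjoint cubes $P_j$ in the slab $\{v\in\R^{d-1}\mid|v_2|<\frac12\}$. Since $d-1\ge2$, fact (C) gives a diffeomorphism $\kappa$ of $\R^{d-1}$ with
\[
\kappa(Q_j)=P_j,\qquad\kappa(V_{jk})=P_j+ke_2.
\]
We now wind $B$ along a helicoid. Put
\[
e(v)=(e^{v_1}\cos2\pi v_2,\ e^{v_1}\sin2\pi v_2,\ v_3,\dots,v_{d-1}),\qquad
g(u,t)=\bigl(e(\kappa(u)),\ \kappa_2(u)+t/4\bigr).
\]
The map $e$ is a local diffeomorphism, and $e(v)=e(v')$ exactly when $v-v'\in\mathbb Ze_2$. Hence $g$ embeds the convex set $\R^{d-1}\times(-2,2)$. The embeddings $g(0)+(g(\tau x)-g(0))/\tau$, $0\le\tau\le1$, join $g$ to an affine isomorphism. By the isotopy extension theorem \cite[Chapter 8]{Hirsch}, $g$ agrees near $B$ with a diffeomorphism of $\R^d$, which we again call $g$.

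On $B$ we have $(Dg)^{-1}e_d=4e_d$. Take a cutoff $0\le\chi\le1$ that equals $1$ on $C$ and is supported in the part of $B$ where $f$ is a positive multiple of $e_d$. Set
\[
\tilde f=\chi f+(1-\chi)(Dg)^{-1}e_d.
\]
This field equals $f$ on $C$ and is everywhere a positive multiple of $(Dg)^{-1}e_d$. In particular, it is straight on every compact set.

The map $\Gamma(v,r)=g^{-1}(e(v),v_2+r)$ embeds $\{|v_2|<\frac12\}\times\R$, and $\partial_r\Gamma$ is parallel to $\tilde f$. For $v\in P_j$ and $|t|\le1$,
\[
\Gamma(v,t/4)=(\kappa^{-1}(v),t),\qquad
\Gamma(v,k+t/4)=(\kappa^{-1}(v+ke_2),t)\in V_{jk}\times\{t\}.
\]
Thus the trajectories that cross $B$ over $Q_j$ later cross it over $V_{j1},\dots,V_{jm}$, in this order. For $v\in P_j$ define
\[
s(v,r)=\begin{cases}k+t_{jk}/4,&4r\in I_k,\\ m+t_{jm}/4,&\frac14\le r\le m+1,\end{cases}
\]
and put $s(v,r)=r$ for all other $(v,r)$. This function is non-decreasing in $r$. The admissible map $S$ of Lemma~\ref{lem:slide} sends $Q_j\times I_k$ into $V_{jk}\times\{t_{jk}\}$, and every point that it moves is sent into $B$. By \eqref{eq:targets}, it has the required properties.
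\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curves}(2)]
Let $(F_n)$ list every polynomial map with rational coefficients infinitely often. Let $\mathcal U_n$ be the set of smooth fields $f$ that have no zero in $B_n$ and admit $\psi\in\D_f$ with $\|\psi-F_n\|_{L^n(B_n)}<1/n$. Keeping $u_t$ fixed and applying Gr\"onwall's inequality, we see that $\mathcal U_n$ is open for locally uniform convergence. We construct an entire field in $\bigcap_n\mathcal U_n$ by Whitney's Gaussian smoothing \cite{Whitney}.

Start with $f_0=e_d$ and $R_0=\varepsilon_0=1$. Suppose that $f_{n-1}$ is entire, real on $\R^d$, and straight on $B_{3R_{n-1}}$. Lemma~\ref{lem:extend} gives $\tilde f\in\mathcal U_n$ that equals $f_{n-1}$ on this ball and is straight on every compact set. Choose $R_n\ge R_{n-1}+1$ and $0<\varepsilon_n\le\varepsilon_{n-1}/2$ such that every smooth field within $2\varepsilon_n$ of $\tilde f$ on $B_{R_n}$ belongs to $\mathcal U_n$.

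Let $w$ be smooth, compactly supported, and equal to $\tilde f-f_{n-1}$ on $B_{3R_n}$. Consider the entire map
\[
w_\lambda(z)=(\lambda/\pi)^{d/2}\int_{\R^d}e^{-\lambda\sum_i(z_i-y_i)^2}w(y)\,dy.
\]
As $\lambda\to\infty$, it tends to $w$ uniformly on $\R^d$. It also tends to zero uniformly on the complex ball $|z|\le R_{n-1}$. Indeed, $w(y)\ne0$ implies $|y|\ge3R_{n-1}$, and then $\operatorname{Re}\sum_i(z_i-y_i)^2\ge3R_{n-1}^2$. So for large $\lambda$ the field $f_n=f_{n-1}+w_\lambda$ is straight on $B_{3R_n}$ and satisfies
\[
|f_n-\tilde f|\le\varepsilon_n\ \text{ on }B_{R_n},\qquad
|f_n-f_{n-1}|\le\varepsilon_{n-1}/2\ \text{ on }\{z\in\mathbb C^d\mid|z|\le R_{n-1}\}.
\]

The limit $f=\lim f_n$ is entire, and $|f-f_n|\le\varepsilon_n$ on $B_{R_n}$. Hence $f\in\mathcal U_n$ for all $n$. So $f$ has no real zeros and, by H\"older's inequality, every continuous map lies in the closure of $\D_f$ in every $L^p(K)$.

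Finally, the positive functions $\varrho$ with $|\varrho f|+|D(\varrho f)|<1$ form a non-empty open set in the fine $C^1$ topology. Analytic functions are dense in this topology \cite{Whitney}, so we may take $\varrho$ analytic. Replacing $f$ by $\varrho f$ does not change $\D_f$. Lemma~\ref{lem:gate}, with $G=fe_1^\top$, now gives the UAP of \eqref{eq:speed}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:surfaces}}

On a surface, points can move around one another, and no analogue of condition (ii) is needed.

\begin{proposition}\label{prop:surf}
Let $G$ be adapted to a foliation by surfaces of an open set $U\subset\R^d$ of full measure, and suppose that every leaf is dense. Then \eqref{eq:gated} has the UAP. If $U=\R^d$, it also has the approximate UIP.
\end{proposition}

\begin{proof}
We begin with three observations.

(a) \emph{If $x,y$ lie on one leaf and outside a finite set $Y$, then some $\psi\in\D$ fixes $Y$ pointwise and maps $x$ to $y$.} Join $x$ to $y$ by a smooth path $c$ in the leaf that avoids $Y$. Use the field $\chi\,\Pi\,\dot c(t)$, where $\Pi$ is the projection onto the tangent planes and $\chi\in C_c^\infty(U\setminus Y)$ equals $1$ on the path.

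(b) \emph{Let $\Gamma:\R^2\times\R^{d-2}\to U$ be a foliation chart with bounded image. Every Borel map of the form $\Gamma(z,q)\mapsto\Gamma(s(z,q),q)$, extended by the identity, is admissible.} Up to a small error and a set whose image has small measure, $s$ is a constant $c_{ij}$ on each of finitely many sets $D_i\times Q_j$. Here the $D_i$ are disjoint squares and the $Q_j$ are disjoint cubes. For each $j$, fact (C) gives a planar time-dependent field that carries every $D_i$ close to $c_{ij}$. Multiply these fields by cutoffs in $q$ that equal $1$ on $Q_j$ and have disjoint supports, and add them. This gives approximation in measure, and a subsequence converges almost everywhere.

(c) \emph{If $S,S'$ are admissible and preimages of null sets under $S$ are null, then $S'\circ S$ is admissible.} Let $\psi_n\to S$ and $\psi'_k\to S'$ as in the definition. Then, almost everywhere, $\psi'_k\circ\psi_n\to\psi'_k\circ S$ as $n\to\infty$, and $\psi'_k\circ S\to S'\circ S$ as $k\to\infty$. A diagonal argument for convergence in measure proves the claim.

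Now fix $F$, $K$, $\varepsilon>0$ and a compact $K'\subset K\cap U$. For $x\in K'$, choose $y\ne x$ on the leaf of $x$ with $|y-F(x)|<\varepsilon$. Take a chart $\Gamma$ as in (b) with $\Gamma(0,0)=x$. Composing it with a map from (a), we may assume that $\Gamma(e_1,0)=y$. For some $r>0$,
\[
|\Gamma(e_1+\delta z,q)-F(\Gamma(z,q))|<\varepsilon\qquad\text{whenever }|z|,|q|<r,\quad 0\le\delta\le1.
\]
Cover $K'$ by finitely many of the resulting sets $N_i=\Gamma_i(\{|z|,|q|<r_i\})$. The set
\[
Y_\delta=\bigcup_i\Gamma_i(\{|z-e_1|\le\delta r_i,\ |q|\le r_i\})
\]
has measure tending to zero with $\delta>0$. Partition $K'\setminus Y_\delta$ into Borel sets $E_i\subset N_i$. Let $S_i$ be the map $\Gamma_i(z,q)\mapsto\Gamma_i(e_1+\delta z,q)$ on $E_i$ and the identity elsewhere.

By (b) and (c), the composition $S$ of the $S_i$ is admissible. Since $S_i(E_i)\subset Y_\delta$, it equals $S_i$ on $E_i$ and is the identity outside $\bigcup_iE_i$. Hence
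\[
\|S-F\|^p_{L^p(K)}\le\varepsilon^p|K|+\int_{(K\setminus K')\cup(K\cap Y_\delta)}|x-F(x)|^p\,dx,
\]
which can be made arbitrarily small. Lemma~\ref{lem:gate} gives the UAP.

If $U=\R^d$ and data $(x_i,y_i)$ are given, choose $y_i'$ near $y_i$ on the leaf of $x_i$, such that all the points $x_i,y_i'$ are distinct. By (a), we can move the points $x_i$ to $y_i'$ one at a time. Lemma~\ref{lem:gate} gives the approximate UIP.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:surfaces}]
It remains to foliate $\R^d$ by dense surfaces. For $d=3$ this was done by Hector \cite{Hector}, and we give a construction of the same kind for all $d\ge3$.

Write points as $(z,q)\in\R^2\times\R^{d-2}$. Let $\chi$ be a bounded smooth function that vanishes on $(-\infty,-1]$ and is positive on $(-1,\infty)$. Let $v_1,\dots,v_k$ be the $4(d-2)$ fields
\[
c\,\chi(\pm q_i)\,e_i,\qquad c\in\{1,\sqrt2\},\quad 1\le i\le d-2,
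\]
on $\R^{d-2}$. The support of $v_j$ is a half-space $H_j=\{\pm q_i\ge-1\}$. Consider the group generated by the time-one maps of these fields. The closure of any orbit is invariant under the full flows of the $v_j$, since $\mathbb Z+\sqrt2\,\mathbb Z$ is dense. These flows together act transitively, so every orbit is dense in $\R^{d-2}$.

Choose distinct points $p_j$ on the unit circle, and disjoint narrow closed sectors with vertices $p_j$ that point radially outwards. Let $\alpha_j=b_j(\theta_j)\,d\theta_j$, where $\theta_j$ is the polar angle at $p_j$ and $b_j$ is a smooth bump of integral one, so narrow that $\alpha_j$ is supported in the $j$-th sector. On
\[
\mathcal M=\R^d\setminus\bigcup_j(\{p_j\}\times H_j),
\]
the equation $dq=\sum_j\alpha_j\,v_j(q)$ defines a smooth field of planes. It is integrable, because near any point at most one term is non-zero and each $\alpha_j$ is closed.

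Since the $v_j$ are bounded, every smooth path in $\R^2\setminus\{p_1,\dots,p_k\}$ lifts to the leaves and induces a diffeomorphism between the fibres over its endpoints. A loop that goes radially from the origin towards $p_j$, circles it, and returns induces the time-one map of $v_j$. So every leaf meets the fibre over the origin, and hence the fibre over every $z\notin\{p_1,\dots,p_k\}$, in a dense set. All leaves are therefore dense in $\mathcal M$.

Finally, $\mathcal M$ is diffeomorphic to $\R^d$. Take smooth bumps $a_j\ge0$ on $\R^2$ with disjoint supports and $a_j(p_j)=1$. Where $a_j(z)\ne0$, write $H_j=\{t\ge-1\}$ with $t=\pm q_i$, and replace the coordinate $t$ by
\[
t+a_j(z)\int_{-2}^t\frac{\chi(\tau+1)}{|z-p_j|^2+\chi(-\tau-2)}\,d\tau.
\]
This expression is smooth on $\mathcal M$, equals $t$ for $t\le-2$, and has $t$-derivative at least one. For $z\ne p_j$ it maps $\R$ onto $\R$. For $z=p_j$ it maps $(-\infty,-1)$ onto $\R$, because the integral diverges at $-1$. We obtain a bijective local diffeomorphism $\mathcal M\to\R^d$. Proposition~\ref{prop:surf} applies to the image foliation.
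\end{proof}

\subsection{Lower bounds on controllability}

For a smooth symmetric family $\F$, the set $\A_\F$ is a group. It acts by push-forward on the vector space
\[
V=\operatorname{span}\{\varphi_*f\mid\varphi\in\A_\F,\ f\in\F\}.
\]
For $X\in\Omega_N$, put $V(X)=\{(v(x_1),\dots,v(x_N))\mid v\in V\}$. We use three classical theorems \cite[Chapters 5 and 8]{AS}, applied to the diagonal action on $\Omega_N$.
\begin{itemize}
\item (Sussmann) The set $\Orb(X)$ is an immersed submanifold, with tangent space $V(X)$ at $X$.
\item (Nagano) If $\F$ is analytic, this tangent space consists of the values at $X$ of the Lie algebra generated by $\F$.
\item (Krener) If the Lie algebra of a smooth family, symmetric or not, has full rank at $X$, then the set reachable from $X$ has non-empty interior.
\end{itemize}

Let $r_N=\max_X\dim V(X)$ and $r_0=0$. The set $\Omega_N^*$ on which the maximum is attained is open and invariant. Let $V_Y$ be the subspace of fields in $V$ that vanish at all points of a tuple $Y$. It has finite codimension, and
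\begin{equation}\label{eq:rank}
\varphi_*V_Y=V_{\varphi(Y)},\qquad \dim V(Y,x)=\dim V(Y)+\dim V_Y(x).
\end{equation}

\subsubsection{Proof of Proposition~\ref{prop:dim}}

\begin{lemma}\label{lem:infinite}
If a smooth symmetric family has the UAP, then $\dim V=\infty$.
\end{lemma}

\begin{proof}
Suppose that $V$ is finite-dimensional. Fix a norm on $V$ and a non-zero $f\in\F$. Let $F$ be any diffeomorphism of $\R^d$, and take $\varphi_n\to F$ almost everywhere. Put
\[
c_n=(1+\|(\varphi_n)_*f\|)^{-1},\qquad w_n=c_n(\varphi_n)_*f.
\]
Along a subsequence, $c_n\to c$ and $w_n\to w\in V$, with $c+\|w\|=1$. We have
\[
\varphi_n\circ\varphi^f_{c_nt}=\varphi^{w_n}_t\circ\varphi_n.
\]
On a given ball and for small $t$, the right side converges almost everywhere to $\varphi^w_t\circ F$, where $\varphi^w_t$ is the local flow of $w$. The left side converges in measure to $F\circ\varphi^f_{ct}$, because the maps $\varphi^f_{c_nt}$ are uniformly bi-Lipschitz and converge locally uniformly. The two limits are continuous, so they are equal. Differentiating at $t=0$ gives $cF_*f=w$. Hence $c\ne0$ and $F_*f\in V$.

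Now choose infinitely many diffeomorphisms $F_i$, supported in disjoint balls, with $(F_i)_*f\ne f$. The fields $(F_i)_*f-f\in V$ are linearly independent, a contradiction.
\end{proof}

By the lemma, $V_Y\ne0$ for every $Y$. So \eqref{eq:rank} gives $r_{N+1}\ge r_N+1$, and hence $r_N\ge N$. A dense orbit meets the open invariant set $\Omega_N^*$ and is therefore contained in it. Proposition~\ref{prop:dim} now follows from Lemma~\ref{lem:uap}(2). \qed

\subsubsection{Proof of Theorem~\ref{thm:plane}}

In both parts we show that a rank deficiency produces an invariant, orientable field of directions. This is ruled out by the following form of the Poincar\'e--Bendixson argument.

\begin{lemma}\label{lem:PB}
Let $w$ be a smooth nowhere vanishing field on a non-empty open subset of $\R^2$. There are non-empty open sets $O_1,O_2,O_3$ such that no regular curve tangent to $w$ visits them in this order.
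\end{lemma}

\begin{proof}
By the Jordan curve theorem, the successive intersections of a planar trajectory with a transverse segment are monotone along the segment \cite[Section 7.3]{Teschl}. In a flow box, take three disjoint open strips of plaques, with $O_3$ lying between $O_1$ and $O_2$. A trajectory visiting $O_1,O_2,O_3$, in forward or backward time, would violate monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}(1)]
Define $V$ using the symmetric family $\F\cup(-\F)$, which also has the UAP. Its elements are analytic, and $\dim V=\infty$ by Lemma~\ref{lem:infinite}. We claim that $r_N=2N$ for all $N$.

Otherwise, $r_{N+1}\le r_N+1$ for some $N\ge0$. By \eqref{eq:rank}, for each $Y\in\Omega_N^*$ any two fields in $V_Y$ are everywhere parallel. (For $N=0$, read $V_Y=V$.) Fix such a $Y$ and a non-zero $v\in V_Y$. For $\varphi\in\A_\F$, there is a non-zero $v'\in V_Y\cap V_{\varphi(Y)}$. It is parallel to both $v$ and $\varphi_*v$, and it is non-zero on a dense set. Hence
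\begin{equation}\label{eq:parallel}
\varphi_*v\text{ is everywhere parallel to }v,\qquad\text{for all }\varphi\in\A_\F.
\end{equation}

We next remove the curves of zeros of $v$. The ring of analytic germs in two variables has unique factorisation, and two coprime germs have no common zero in a punctured neighbourhood. Dividing by the greatest common divisor of its components, we see that near each point $v$ is a multiple of an analytic field with at most an isolated zero. So the direction of $v$ extends to a smooth line field on $\R^2\setminus Z$, where $Z$ is closed and discrete, and this line field is orientable in a punctured neighbourhood of each point of $Z$. Its orientation cover therefore extends to a double cover of $\R^2$, which is trivial. Thus the line field is spanned by a smooth nowhere vanishing field $w$ on $\R^2\setminus Z$.

By \eqref{eq:parallel} and continuity, $\varphi$ maps every trajectory arc of $w$ that avoids $\varphi^{-1}(Z)$ to a regular curve tangent to $w$. Apply Lemma~\ref{lem:uap}(3) to a flow box of $w$ and the sets of Lemma~\ref{lem:PB}. Almost every plaque avoids the countable set $\bigcup_n\varphi_n^{-1}(Z)$, so we obtain a contradiction. This proves the claim.

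By analyticity, $\Omega_N^*$ has full measure. Let $Y\in\Omega_N^*$. By Nagano's theorem and Krener's theorem for $-\F$, the set of tuples that $\F$ can steer to $Y$ has non-empty interior. For almost every $X$, the set $\Orb(X)$ is dense by Lemma~\ref{lem:uap}(2), so it meets this interior. Hence $Y\in\Orb(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}(2)]
Every orbit is dense, so $\Omega_N^*=\Omega_N$. If $r_N=2N$ for all $N$, then all orbits are open. As $\Omega_N$ is connected, the exact UIP follows. Suppose instead that $r_N<2N$ for some $N$. We construct a smooth invariant line field on $\R^2$.

First let $\dim V=\infty$. By \eqref{eq:rank}, $\dim V_Y(x)=r_{N+1}-r_N$ for all $Y\in\Omega_N$ and all $x$ outside $Y$. This number is non-increasing in $N$, since $V_Y$ shrinks when points are added. It is positive, since $V_Y\ne0$. So it equals one for all $N\ge N_0$. The line $V_Y(x)$ does not depend on the choice of $Y\in\Omega_{N_0}$ avoiding $x$, because the line $V_{Y\cup Y'}(x)$ is contained in both $V_Y(x)$ and $V_{Y'}(x)$. These lines form a smooth line field, which is invariant by \eqref{eq:rank}.

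Now let $n=\dim V<\infty$. The map $\iota(x)=V_x$ is a smooth map from $\R^2$ to a Grassmannian of $V$, and $\iota(\varphi(x))=\varphi_*\iota(x)$. By the approximate UIP, $\iota(\R^2)^N$ lies in the closure of a single $GL(V)$-orbit in the $N$-th power of the Grassmannian. This orbit is a semialgebraic image of $GL(V)$, so its closure is semialgebraic of dimension at most $n^2$ \cite[Section 2.8]{BCR}. If $\iota$ were not constant, its image would contain an embedded arc, and $\iota(\R^2)^N$ would contain a submanifold of dimension $N$. This is impossible for $N>n^2$.

So $\iota$ is constant, which means that a non-zero field in $V$ vanishes nowhere. In particular, $n\in\{1,2\}$. For $f\in\F$, the space $V$ is invariant under $\operatorname{ad}f=[f,\cdot\,]$, and $(\varphi^f_t)_*=\exp(-t\operatorname{ad}f)$ on $V$. Take a non-zero $f\in\F$ and, if $n=2$, complete it to a basis $f,g$. Put $v=[f,g]$ if $n=2$ and this bracket is non-zero, and $v=f$ otherwise. All brackets of elements of $V$ are multiples of $v$. Hence $\R v$ is invariant, and $v$ spans an invariant line field.

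In either case the line field is orientable, because $\R^2$ is simply connected. Let $w$ span it, and take three points in order on a trajectory arc of $w$. By the approximate UIP, some flow map sends them into the sets $O_1,O_2,O_3$ of Lemma~\ref{lem:PB}, respectively. The image of the arc is a regular curve tangent to $w$, a contradiction.
\end{proof}

\end{document}
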